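# The Cost of Entrances: A Square-Root Law for Policy Caches in Weakly Coupled Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A region of a Markov decision problem can be decoupled from its neighbors by a cache of policies that contains a nearly optimal choice for every entrance and every assignment of values to the exits. This paper determines how the size of such a cache depends on the number of entrances. With $k$ entrances, $d$ exits and accuracy $\epsilon$, the worst-case size is $\min\{\sqrt{k}\,\epsilon^{-d/2},\epsilon^{-d}\}$, up to a constant factor per exit and with no logarithmic terms. The square-root bound is attained by Parr's convex hull bounding algorithm, provided that the algorithm first solves the region at a batch of random exit values. Without these seeds, the same algorithm can be worse by a polynomial factor. The results also give the number of policies needed to transfer across linearly parameterized rewards from every state of a problem.

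## 1 Introduction

One way to solve a large Markov decision problem (MDP) is to divide it into regions, prepare a cache of policies for each region, and let a small high-level problem choose among the cached policies (Parr, 1998; Hauskrecht et al., 1998). The values of a region's exits are unknown when its cache is built, so the cache must be ready for all of them. The same task arises in compositional model checking (Watanabe et al., 2024). It also arises in transfer with successor features, where reward weights take the place of exit values (Barreto et al., 2017; Nemecek & Parr, 2021; Alegre et al., 2022).

The cost of a cache is usually discussed in terms of the number of exits, $d$. The number of entrances, $k$, can be much larger. A parking garage may have two ramps to the street and a thousand spaces from which a trip can begin. Parr (1998) suggests treating every possible starting state as an entrance, and a library of policies for transfer is likewise expected to work from any state. What do these extra entrances cost?

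Existing methods give three bounds for fixed $d$. A grid over the exit values uses $O(\epsilon^{-d})$ policies for any $k$ (Hauskrecht et al., 1998). The optimal value of one entrance is a convex function of the exit values, so classical polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975), applied to each entrance, gives $O(k\epsilon^{-d/2})$. Applied to the sum over entrances, it gives $O((k/\epsilon)^{d/2})$. When $d\ge2$ and $k=\epsilon^{-d/2}$, none of these is better than $\epsilon^{-d}$.

This paper shows that the correct order is
$$\min\{\sqrt{k}\,\epsilon^{-d/2},\ \epsilon^{-d}\},$$
which is $\epsilon^{-3d/4}$ in the case just mentioned. The exponent of $k$ is $1/2$ for every number of exits. The upper and lower bounds agree to within a factor $C^d$, where $C$ depends only on the discount factor and stays bounded as the discount factor approaches 1.

The upper bound comes from a small change to an existing algorithm. Convex hull bounding (Parr, 1998) repeatedly solves the region where its upper and lower bounds are farthest apart. Convergence rates for such "sandwich" algorithms are known for a single convex function or set (Rote, 1992; Lammel & Küfer, 2023). With many entrances, the algorithm turns out to be suboptimal in the worst case, and a random initial batch of solutions makes it optimal.

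The closest mathematical precedent is the work of Naszódi, Nazarov, and Ryabogin (2020) on approximating one convex body. Like Arya, da Fonseca, and Mount (2012), they use the fact that a cap of a body and the corresponding part of its polar cannot both be small. They combine this with Rogers's (1957) method of random sampling followed by repair. Both ideas are used below. The additions here are the sharing of one side of this duality among all entrances, a volume argument that controls an adaptive algorithm, and the lower bounds.

## 2 Regions and Policy Caches

Fix a discount factor $\beta\in(0,1)$ and an accuracy $\epsilon\in(0,1]$. A *region* is a set of states of a finite MDP. Its *exits*, or out-space, are the $d$ outside states reachable from it in one step. Its *entrances*, or in-space, are the $k$ states at which the agent may enter or start. After rescaling, the vector $v$ of exit values lies in $Q=[0,1]^d$.

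The value of following a stationary policy $\pi$ from $t$ until it leaves the region is
$$f_\pi(t,v)=r_\pi(t)+p_\pi(t)\cdot v .$$
The *slope* $p_\pi(t)$ lists the discounted exit probabilities, so it lies in
$$\Delta=\{g\in\mathbb R^d: g\ge0,\ \textstyle\sum_i g_i\le1\}.$$
The optimal value $F_t(v)=\max_\pi f_\pi(t,v)$ is convex in $v$. The *loss* of $\pi$ at $(t,v)$ is $F_t(v)-f_\pi(t,v)$. To *solve the region at* $v$ is to compute a deterministic policy $\pi_v$ whose loss at $v$ is zero from every state.

A cache of stationary policies is *$\epsilon$-optimal* if, for every entrance $t$ and every $v\in Q$, some cached policy has loss at most $\epsilon$ at $(t,v)$. This is Parr's high-level $\epsilon$-optimality. If every region has such a cache, the combined solution is within $\epsilon/(1-\beta)$ of optimal at every entrance. Let $N(k,d,\epsilon)$ be the least number such that every region with at most $k$ entrances and $d$ exits has an $\epsilon$-optimal cache of at most that size.

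Suppose the region has been solved at each point of a nonempty finite set $X\subset Q$. Define
$$L_t(v)=\max_{x\in X}f_{\pi_x}(t,v),\qquad U_t(v)=\max_{g\in\Delta}\,\min_{x\in X}\,[F_t(x)+g\cdot(v-x)] .$$
Both functions are convex, and $L_t\le F_t\le U_t$. The function $U_t$ is Parr's upper hull, tightened by requiring slopes to be nonnegative and, as he suggests, to sum to at most 1. The *gap* of $X$ is the maximum of $U_t(v)-L_t(v)$ over all entrances $t$ and all $v\in Q$. A gap of at most $\epsilon$ certifies that $\{\pi_x:x\in X\}$ is $\epsilon$-optimal.

For every $x\in X$,
$$U_t(v)-L_t(v)\le U_t(v)-f_{\pi_x}(t,v)\le\max_{g\in\Delta}\,(g-p_{\pi_x}(t))\cdot(v-x)\le2\|v-x\|_\infty. \tag{1}$$
In particular, a grid of $\lceil1/\epsilon\rceil^d$ points has gap at most $\epsilon$.

## 3 Seeded Convex Hull Bounding

This section analyzes the following algorithm. The initial points are called *seeds*, and they can be solved in parallel.

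```
X = λ independent uniform points of Q
Solve the region at every point of X
While the gap of X exceeds ε
    (t, v) = a maximizer of U_t(v) − L_t(v)
    Solve the region at v and add v to X
```

A *corner* of $L_t$ is a vertex of one of the polytopes $\{v\in Q:f_{\pi_x}(t,v)=L_t(v)\}$. Since $U_t$ is convex, a maximizer can always be found at a corner. For fixed $d$ the number of corners is polynomial in $|X|$, and a linear program evaluates $U_t$ at each one.

The analysis rests on a trade-off. If a slope is nearly correct on a large set of exit values, a seed is likely to land in that set, and every entrance can use the same seeds. If the set is small, then many other slopes are nearly correct on it as well, and one solution takes care of them all.

### 3.1 Sections and Cells

Fix an entrance and drop the subscript $t$. Put $\eta=\epsilon/25$. For $g\in\mathbb R^d$ and $u\in Q$, let
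$$h_g(u)=F(u)-g\cdot u-\min_{w\in Q}\,[F(w)-g\cdot w].$$
This is the height of $F$ above its supporting plane of slope $g$. It is convex in $u$ and has minimum zero. The definition of $U$ can be rewritten as
$$U(v)-F(v)=\max_{g\in\Delta}\Big[\min_{x\in X}h_g(x)-h_g(v)\Big]. \tag{2}$$
Taking $v$ to be a zero of $h_g$ gives
$$\text{gap of }X\ \ge\ \min_{x\in X}h_g(x)\qquad\text{for every }g\in\Delta. \tag{3}$$

Define the *section* and the *cell* of $g$ by
$$Z(g)=\{u\in Q:h_g(u)\le\eta\},$$
$$C(g)=\{g'\in\mathbb R^d:\ |(g'-g)\cdot(u-w)|\le\eta/2\ \text{ for all }u,w\in Z(g)\}.$$

**Lemma 1** *Let $g'\in C(g)$ and $u\in Q$.*

*(a) If $h_g(u)\le\eta/2$, then $u\in Z(g')$.*

*(b) $h_{g'}(u)\le2\max\{h_g(u),\eta\}$.*

*(c) If $h_g(u)\ge\eta$, then $h_{g'}(u)\ge h_g(u)/2$.*

*Consequently, if $h_g(u)\le a\eta$ and $h_{\tilde g}(u)>4a\eta$ for some $u$ and some $a\ge1$, then $C(g)$ and $C(\tilde g)$ are disjoint.*

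**Proof:** Put $y=g'-g$, and let $u_0$ be a zero of $h_g$. If $h_g(u)>\eta$, convexity puts $u_0+\frac{\eta}{h_g(u)}(u-u_0)$ in $Z(g)$. Hence, for every $u\in Q$,
$$|y\cdot(u-u_0)|\le\tfrac12\max\{h_g(u),\eta\}.$$
Let $\psi(u)=h_g(u)-y\cdot(u-u_0)$, so that $h_{g'}=\psi-\min\psi$. The function $\psi$ vanishes at $u_0$ and is positive outside $Z(g)$. Its minimum is therefore attained at some $u_1\in Z(g)$ and lies in $[-\eta/2,0]$. This gives (b) and (c). For (a),
$$h_{g'}(u)=h_g(u)-h_g(u_1)-y\cdot(u-u_1)\le\eta/2+\eta/2 .$$
Finally, a slope $g'$ in both $C(g)$ and $C(\tilde g)$ would have $h_{g'}(u)\le2a\eta$ by (b) and $h_{g'}(u)>2a\eta$ by (c). ∎

The next lemma uses two published inequalities. For a convex body $Z\subset\mathbb R^d$, $\operatorname{vol}(Z-Z)\le4^d\operatorname{vol}Z$ (Rogers & Shephard, 1957). For an origin-symmetric convex body $K$ with polar $K^\circ=\{y:y\cdot x\le1\ \forall x\in K\}$, $\operatorname{vol}K\,\operatorname{vol}K^\circ\ge3^d/d!$. The latter is the inequality of Bourgain and Milman (1987), with a constant that follows from Kuperberg (2008).

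Let $B=\{g:\|g\|_1\le2\}$, which has volume $4^d/d!$.

**Lemma 2** *If $g\in\Delta$, then $C(g)\subset B$ and*
$$\operatorname{vol}Z(g)\,\operatorname{vol}C(g)\ge(3\eta/8)^d/d!.$$

**Proof:** Let $K=Z(g)-Z(g)$, so that $C(g)=g+\frac\eta2K^\circ$. Since $h_g\le2$ on $Q$, the section contains $u_0+\frac\eta2(Q-u_0)$, where $u_0$ is a zero of $h_g$. Thus $K\supset\frac\eta2[-1,1]^d$, and every point of $C(g)$ is within $\ell_1$ distance 1 of $g$. The two inequalities give
$$\operatorname{vol}C(g)\ge\frac{(\eta/2)^d\,3^d}{d!\,4^d\operatorname{vol}Z(g)}.\qquad ∎$$

**Lemma 3** *If $u\in Z(g)$ and $\frac12(u+Z(g))$ contains a point of $X$, then $F(u)-L(u)\le2\eta$.*

**Proof:** Let $x=\frac12(u+w)\in X$ with $w\in Z(g)$, and let $\ell=f_{\pi_x}(t,\cdot)$. Then
$$L(u)\ge\ell(u)=2\ell(x)-\ell(w)\ge2F(x)-F(w).$$
It follows that $F(u)-L(u)\le h_g(u)+h_g(w)-2h_g(x)\le2\eta$. ∎

### 3.2 Counting Iterations

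**Theorem 1** *For every region and every rule for breaking ties, the expected number of iterations of the loop is at most $k(1100/\epsilon)^d/\lambda$. With $\lambda=\lceil\sqrt k\,(1100/\epsilon)^{d/2}\rceil$, the algorithm returns a certified $\epsilon$-optimal cache after solving the region at most $3\sqrt k\,(1100/\epsilon)^{d/2}$ times in expectation.*

**Proof:** By (1), each new point is more than $\epsilon/2$ from all earlier ones, so the loop terminates. Fix an entrance $t$. Define a set of pairs of exit values and slopes,
$$W=\{(u,g):\ g\in B,\ u\in Z(g),\ \tfrac12(u+Z(g))\text{ contains no seed}\}.$$
This set depends on the seeds but not on the later iterations. Since $z(1-z)^\lambda\le1/(2\lambda)$ for $z\in[0,1]$,
$$\mathbb E\operatorname{vol}W=\int_B\operatorname{vol}Z(g)\,\big(1-2^{-d}\operatorname{vol}Z(g)\big)^\lambda\,dg\le\frac{8^d}{2\lambda\,d!}. \tag{4}$$

Each iteration that selects $t$ will be assigned a slope $g\in\Delta$, a zero $u_0$ of $h_g$, and the *block*
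$$\tfrac12(u_0+Z(g))\times C(g).$$
By Lemma 2, the block has volume at least $(3\eta/16)^d/d!$. By Lemmas 1(a) and 2, every pair $(u,g')$ in it has $u\in Z(g')$ and $g'\in B$. The iterations will be divided into two types, so that the blocks of each type are disjoint subsets of $W$. Below, $v$ is the selected point, and $X$, $L$ and $U$ are taken just before $v$ is added.

*Type 1: $F(v)-L(v)>5\eta$.* Let $\ell=f_{\pi_v}(t,\cdot)$, let $g$ be its slope, and let $u_0=v$. For $u=\frac12(v+w)$ with $w\in Z(g)$,
$$F(u)\ge\ell(u)\ge\tfrac12\big(F(v)+F(w)-\eta\big),$$
$$L(u)\le\tfrac12\big(L(v)+L(w)\big)<\tfrac12\big(F(v)+F(w)-5\eta\big).$$
Thus $F(u)-L(u)>2\eta$. Lemma 3, applied to each $g'\in C(g)$, shows that the block lies in $W$.

Suppose a later iteration of type 1 has point $\tilde v$ and slope $\tilde g$. Then $h_{\tilde g}(\tilde v)=0$. The policy $\pi_v$ is cached by that time, so $h_g(\tilde v)=F(\tilde v)-\ell(\tilde v)>5\eta$. The two cells are disjoint by Lemma 1 with $a=1$.

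*Type 2: $F(v)-L(v)\le5\eta$.* Let $g$ attain the maximum in (2), let $u_0$ be any zero of $h_g$, and put $b=\min_{x\in X}h_g(x)$. The current gap is
$$\gamma=[F(v)-L(v)]+b-h_g(v).$$
Now $\gamma>25\eta$, and $\gamma\ge b$ by (3). Therefore
$$b>20\eta\qquad\text{and}\qquad h_g(v)\le5\eta .$$
By Lemma 1(c), $h_{g'}(x)>10\eta$ for all $g'\in C(g)$ and $x\in X$. So $Z(g')$ contains no seed, and the block lies in $W$.

Suppose a later iteration of type 2 has slope $\tilde g$. The point $v$ belongs to $X$ by that time, so $h_{\tilde g}(v)>20\eta$. The two cells are disjoint by Lemma 1 with $a=5$.

The number of iterations that select $t$ is therefore at most $2\,d!\,(16/(3\eta))^d\operatorname{vol}W$. By (4), its expectation is at most $(128/(3\eta))^d/\lambda\le(1100/\epsilon)^d/\lambda$. Summing over entrances proves the first claim, and adding the $\lambda$ seeds proves the second. ∎

The proof uses only that policy values are affine in $v$, with slopes in $\Delta$, and that one policy is optimal from all states at a given $v$. It therefore applies unchanged when $v$ is a vector of reward weights and the successor features are scaled to lie in $\Delta$.

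## 4 Regions That Need Large Caches

This section shows that no method can improve on Theorem 1. The bound covers arbitrary stationary policies, including randomized policies and policies that are not optimal for any $v$.

### 4.1 A Matching Lower Bound

It is not enough to give each entrance its own difficult subregion, since one policy could then serve different exit values in different subregions. In the construction below, each entrance puts most of its weight on a few decisions but keeps a heavy tail of weight on all the others.

For positive integers $m$ and $q$, the region $G(m,q)$ has an absorbing state of value zero and two other kinds of states.

- There is a *hub* $(i,j)$ for each $1\le i\le d$ and $1\le j\le m$. Its actions are $a\in\{0,1/q,\dots,1\}$. Action $a$ has reward $-\frac\beta m\big(a(j-1)+a^2/2\big)$. It moves to exit $i$ with probability $a$, and to the absorbing state otherwise.
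- There is an entrance for each $t\in\{1,\dots,m\}^d$. It has one action, with reward zero. This action draws $i$ uniformly, draws $j$ with probability proportional to $(1+|j-t_i|)^{-3/2}$, and moves to hub $(i,j)$.

Since $\sum_{n\in\mathbb Z}(1+|n|)^{-3/2}<5$, entrance $t$ reaches hub $(i,j)$ with probability at least $\frac1{5d}(1+|j-t_i|)^{-3/2}$. Put $E=\beta^2/(208\epsilon)$.

**Lemma 4** *If $mq^2\le E$, every $\epsilon$-optimal cache for $G(m,q)$ has at least $(mq/14)^d$ policies.*

**Proof:** For each $n\in\{1,\dots,mq\}^d$, define a *test*. Put $x=n/q$, and use the exit values $v=x/m$ and the entrance with $t_i=\lceil x_i\rceil$. A policy passes the test if its loss at $(t,v)$ is at most $\epsilon$.

Fix a policy. For $s\in(j-1,j)$, let $\sigma_i(s)$ be the probability that its action at hub $(i,j)$ exceeds $s-(j-1)$. Its value at that hub is $\frac\beta m\int_{j-1}^j(x_i-s)\sigma_i(s)\,ds$. Since $x_i$ is a multiple of $1/q$, the best choice $\sigma_i(s)=\mathbf 1[s<x_i]$ is available. The loss at the hub is therefore
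$$\frac\beta m\int_{j-1}^j|x_i-s|\,\big|\sigma_i(s)-\mathbf 1[s<x_i]\big|\,ds. \tag{5}$$

Suppose the policy passes tests $n$ and $n'$, and let $r_i=|x_i-x_i'|$. For $s$ between $x_i$ and $x_i'$, the two integrands in (5) sum to at least $\min\{|s-x_i|,|s-x_i'|\}$. The integral of this minimum is $r_i^2/4$. Each hub involved has $j$ within $r_i+1$ of both $t_i$ and $t_i'$. Adding the losses in the two tests gives
$$2\epsilon\ \ge\ \frac{\beta^2}{20md}\sum_i\frac{r_i^2}{(r_i+2)^{3/2}}\ \ge\ \frac{\beta^2}{104\,mq^2d}\sum_i\sqrt{|n_i-n_i'|}.$$
The last step uses $r^2/(r+2)^{3/2}\ge3^{-3/2}\min\{r^2,\sqrt r\}$ and the fact that $qr_i=|n_i-n_i'|$ is an integer.

Since $mq^2\le E$, it follows that $\sum_i\sqrt{|n_i-n_i'|}\le d$. For a given $n$, the number of integer vectors $n'$ with this property is at most
$$e^d\Big(\sum_{\nu\in\mathbb Z}e^{-\sqrt{|\nu|}}\Big)^d\le(5e)^d\le14^d .$$
Each policy therefore passes at most $14^d$ of the $(mq)^d$ tests. ∎

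**Theorem 2** *Let $c=10^{-6}\beta^2$. For all $k\ge1$, $d\ge1$ and $\epsilon\in(0,1]$,*
$$\min\Big\{\sqrt k\Big(\frac c\epsilon\Big)^{d/2},\Big(\frac c\epsilon\Big)^d\Big\}\ \le\ N(k,d,\epsilon)\ \le\ \min\Big\{3\sqrt k\Big(\frac{1100}\epsilon\Big)^{d/2},\Big(\frac2\epsilon\Big)^d\Big\}.$$
*If $k\ge d+2$, the lower bound holds for a region with at most $k$ states in total.*

**Proof:** The upper bound follows from Theorem 1 and the grid. The lower bound is below 1 if $E<1$, so assume $E\ge1$.

Let $m_0$ be the largest positive integer with $m_0^d+dm_0+1\le k$, or 1 if there is none. Then
$$k\le(m_0+1)^d+d(m_0+1)\le2(m_0+1)^d\le(4m_0)^d .$$
Take $m=\min\{m_0,\lfloor E\rfloor\}$ and $q=\lfloor\sqrt{E/m}\rfloor$. The region $G(m,q)$ has at most $k$ entrances, and it has at most $k$ states if $k\ge d+2$. Also $mq^2\le E$, and
$$\Big(\frac{mq}{14}\Big)^2\ge\frac{mE}{784}\ge\min\Big\{\frac{k^{1/d}E}{3136},\frac{E^2}{1568}\Big\}.$$
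Since $E/3136\ge c/\epsilon$, Lemma 4 gives the result. ∎

This determines the cost of treating every state as an entrance. For fixed $d$ and $\beta$, a region with $n$ states needs $\Theta(\min\{\sqrt n\,\epsilon^{-d/2},\epsilon^{-d}\})$ policies in the worst case. The grid is wasteful until the region has about as many states as the grid has points. Beyond that size, it cannot be improved in general.

The large action sets serve only to keep the number of states small. Each hub can be split into $q$ equally likely states with two actions, one state for each interval of length $1/q$ in (5). The proof of Lemma 4 is unchanged.

### 4.2 Other Ways of Using a Cache

The square root depends on the freedom to choose a different cached policy at each entrance. Call a cache *uniformly* $\epsilon$-optimal if, for each $v$, a single cached policy has loss at most $\epsilon$ at all entrances.

**Theorem 3** *For fixed $d$ and $\beta$, the worst-case size of the smallest uniformly $\epsilon$-optimal cache is $\Theta(\min\{(k/\epsilon)^{d/2},\epsilon^{-d}\})$.*

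**Proof:** The grid is uniformly $\epsilon$-optimal by (1). For the other upper bound, add a state that moves to a uniformly random entrance, and apply Theorem 1 to this one state with accuracy $\beta\epsilon/k$. Losses are nonnegative, so a policy with at most this loss at the new state has loss at most $\epsilon$ at every entrance.

The lower bound is trivial if $E<1$, and it follows from Theorem 2 if $k<d$. Otherwise take $m=\min\{\lfloor k/d\rfloor,\lfloor E\rfloor\}$ and $q=\lfloor\sqrt{E/m}\rfloor$, and make the hubs of $G(m,q)$ the entrances. Two distinct tests differ in some coordinate, say $x_i<x_i'$. The interval $[x_i,x_i+1/q]$ belongs to one hub. By (5), the losses of any policy at that hub in the two tests sum to at least $\beta/(4mq^2)>2\epsilon$. All $(mq)^d$ tests therefore need different policies. ∎

One might hope to save more through generalized policy improvement (Barreto et al., 2017), which takes the action with the highest action value under any cached policy. The lower bound of Theorem 2 holds for this rule as well, with $2\epsilon$ in place of $\epsilon$.

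To see this, add one action to $G(m,q)$ for each test $(t,v)$. The action is available at $t$, moves directly to an exit or the absorbing state, and has value $f_{\pi_v}(t,\cdot)-2\epsilon$. Any affine function with slope in $\beta\Delta$ can be realized by such an action. Optimal values do not change, and every added action loses at least $2\epsilon$.

To lose at most $\epsilon$ in a test, the rule must rate the original action at least as highly as the added ones, which it evaluates exactly. Some cached policy must therefore make choices at the hubs that pass the test with accuracy $2\epsilon$. The count in Lemma 4 then applies.

## 5 Convex Hull Bounding Without Seeds

This section shows that the seeds in Theorem 1 cannot be omitted. Even the number of seeds appropriate for one entrance is too small, wherever they are placed. The algorithm is assumed to select its maximizer at a corner, and may otherwise break ties arbitrarily. Implied constants depend only on $d$ and $\beta$.

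The construction makes the algorithm visit a long list of points, each of which gives no help with the others. It uses a periodic version of a standard configuration from incidence geometry, the lattice points on a paraboloid together with their tangent planes.

Let $d\ge4$, let $M$ be a large integer, and put $D=d-1$ and $P=DM^2$. Use the scaled coordinates
$$z=M^4(v_1,\dots,v_D),\qquad w=M^5v_d .$$
A *target* with label $a\in\{0,\dots,M-1\}^D$ is an integer point $\tau=(z_\tau,w_\tau)$ with
$$z_\tau\equiv a\pmod{DM},\qquad w_\tau\equiv\|a\|_2^2\pmod P .$$
Put $e_\tau(v)=w-w_\tau-2a\cdot(z-z_\tau)$. The *pocket* of $\tau$ is the set where
$$|e_\tau(v)|+\|z-z_\tau\|_1/M<1 .$$

**Lemma 5** *A pocket contains no target other than its own. Every point lies in at most $(2M)^D$ pockets.*

**Proof:** Let a target $\tau'$ with label $a'$ lie in the pocket of $\tau$. The vectors $z_{\tau'}-z_\tau$ and $a'-a$ are congruent modulo $DM$, and their entries are less than $M$ in absolute value. They are therefore equal. The integer $e_\tau(\tau')$ must be zero, and it is congruent modulo $P$ to
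$$\|a'\|_2^2-\|a\|_2^2-2a\cdot(a'-a)=\|a'-a\|_2^2<P .$$
Hence $a'=a$ and $\tau'=\tau$.

For the second claim, a given point leaves at most $(2M)^D$ choices of $z_\tau$. Each choice determines $a$, fixes $w_\tau$ modulo $P$, and confines $w_\tau$ to an interval of length 2. ∎

**Theorem 4** *Fix $d\ge4$. For every large $M$, there is a region with $k=O(M^{2d+1})$ entrances and an accuracy $\epsilon=\Theta(M^{-5})$ with the following property. Started from any nonempty set of $O(\epsilon^{-d/2})$ points, convex hull bounding takes*
$$\Omega(M^{4d-1})=\Omega\big(k^{\frac{3d-2}{4d+2}}\,\epsilon^{-d/2}\big)$$
*iterations. With the seeds of Theorem 1, it solves the region $O(M^{(7d+1)/2})$ times in expectation.*

**Proof:** Any maximum of finitely many affine functions with slopes in $\beta\Delta$ is the optimal value of a state whose actions move directly to an exit or an absorbing state. It therefore suffices to specify the functions $F_t$. Put $\theta=\beta/(50d^2)$ and $\epsilon=\theta M^{-5}/2$.

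*Main entrances.* Call a target *central* if it lies in $[\frac14,\frac34]^d$. There are $\Theta(M^{4D+3})=\Theta(M^{4d-1})$ central targets. Group the targets with label $a$ into classes under the translations $(Pn,2Pa\cdot n)$, $n\in\mathbb Z^D$. A class with a central member has a representative with $z\in[0,P)^D$ and $|w|=O(M^5)$. The number of such classes is thus $O(P^DM^5/P)=O(M^{2d+1})$.

For each such class, represented by $\tau$, create an entrance with
$$F_\tau(v)=3\theta\sum_{i=1}^dv_i+\frac{\theta}{M^5}\Big(|e_\tau(v)|+\frac1M\sum_{i=1}^D\sum_b|z_i-b|\Big).$$
Here $b$ ranges over the integers in $[0,M^4]$ that are congruent to $z_{\tau,i}$ modulo $P$. There are at most $M^2$ of them. The function depends only on the class. The expression in parentheses has partial derivatives in $v$ of magnitude at most $3M^5$, so the slopes of $F_\tau$ lie in $[0,6\theta]^d\subset\beta\Delta$.

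At a central target $\tau$, exactly $d$ of the absolute values in $F_\tau$ vanish. Let $g\in\Delta$ be the gradient at $\tau$ of the remaining terms. By convexity,
$$h_g(v)\ge2\epsilon\,\big(|e_\tau(v)|+\|z-z_\tau\|_1/M\big).$$
By (3), the algorithm cannot stop until the pocket of every central target contains a point of $X$.

*Auxiliary entrances.* For each $y\in Q\cap M^{-2}\mathbb Z^d$, create an entrance with
$$F_y(v)=\frac\beta d\sum_i\max\{0,v_i-y_i\}.$$
There are $O(M^{2d})$ of these. For $g=\frac\beta{2d}\mathbf 1$, this function has $h_g(v)=\frac\beta{2d}\|v-y\|_1$.

Let $\rho=\max_{v\in Q}\min_{x\in X}\|v-x\|_\infty$. If $\rho>M^{-2}$, some grid point $y$ is at least $\rho/2$ from $X$. By (3),
$$\rho>M^{-2}\quad\Longrightarrow\quad\text{gap of }X\ge\beta\rho/(4d). \tag{6}$$

*Exceptional points.* Each $F_y$ has $2^d$ affine pieces, so only $O(1)$ points can ever be corners for it. No point is selected twice. Hence $O(M^{2d})$ iterations select auxiliary entrances. By (6) and (1), the points selected while $\rho>1/5$ are at least $\beta/(40d)$ apart, so there are $O(1)$ of them.

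Call the points selected in these two ways, together with the initial points, *exceptional*. There are $O(M^{5d/2})$ of them. By Lemma 5, they meet $O(M^{7d/2-1})=o(M^{4d-1})$ pockets.

*The remaining iterations.* Suppose an iteration selects a main entrance $\tau$ while $\rho\le1/5$, and its point $v$ lies in the pocket of some central target. The claim is that $v$ is itself a target.

Pockets have diameter $O(M^{-3})$, so $v\in[\frac15,\frac45]^d$. Some $x\in X$ is within $\rho$ of $v+\rho\mathbf 1$, and so $0\le x_i-v_i\le2\rho$ for all $i$. Slopes in $\Delta$ are nonnegative, so (1) gives
$$\text{gap of }X=U_\tau(v)-L_\tau(v)\le p_{\pi_x}(\tau)\cdot(x-v)\le12d\theta\rho<\beta\rho/(4d).$$
By (6), $\rho\le M^{-2}$.

The function $F_\tau$ is affine on each piece cut out by the hyperplanes $z_i=b$ and $e_\tau=0$. In the original coordinates, the former cut out columns of width $DM^{-2}\ge3M^{-2}$. The latter is a graph over $(v_1,\dots,v_D)$ with slopes at most 2. For large $M$, every closed piece containing $v$ therefore contains a cube of side $3M^{-2}$ inside $Q$, and so has a point of $X$ in its interior. The policy solved at that point is optimal from entrance $\tau$ on the whole piece. Thus $L_\tau=F_\tau$ in a neighborhood of $v$.

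If $v$ lay on fewer than $d$ of the hyperplanes, $L_\tau$ would be affine on a segment centered at $v$. Every cached affine function touching $L_\tau$ at $v$ would agree with it on that segment, and $v$ would not be a corner. So $v$ lies on $e_\tau=0$ and on one hyperplane $z_i=b$ for each $i$. This makes $v$ a target in the class of $\tau$, as claimed.

By Lemma 5, each point that is not exceptional therefore meets at most one central pocket. Since $\Omega(M^{4d-1})$ central pockets contain no exceptional point, the loop runs $\Omega(M^{4d-1})$ times. The last statement is Theorem 1, since $\sqrt k\,\epsilon^{-d/2}=O(M^{(7d+1)/2})$. ∎

The exponent of $k$ in Theorem 4 is $5/9$ for four exits and approaches $3/4$ as the number of exits grows. The unseeded algorithm is drawn to points that lie in a single pocket. A random point of the central cube lies in $\Theta(M^{d-3})$ pockets on average, which is why the seeds help.

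## 6 Conclusion

This paper determined the worst-case size of a policy cache in terms of entrances, exits and accuracy together. Multiplying the number of entrances by four doubles the required size, until it reaches that of the full grid. The same law governs libraries of policies that must work from every state, with or without generalized policy improvement. Convex hull bounding attains the law when it is seeded at random, and can miss it by a polynomial factor otherwise.

These are worst-case results, and a particular region may have a far smaller cache. The constants have not been optimized, so the number of seeds in Theorem 1 should not be read as a practical recommendation. The guarantee concerns losses at entrances rather than the Bellman error used by Parr's value space search. The exact worst-case cost of unseeded convex hull bounding remains open, including whether it is suboptimal with two or three exits.
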